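# How far can a Lyapunov function go? Topological limits of approximation, with applications in continuous submodular maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lyapunov function approach of Du (2022) derives an approximation algorithm from a Lyapunov function of prescribed parametric form. We ask which ratios the approach can reach when the form is left free and time complexity is ignored. The answer is governed by a topological obstruction. For Du's three DR-submodular problems in dimension $n$, the best ratios certified by continuously differentiable Lyapunov functions are: (i) exactly $1-(1-1/n)^n$ for monotone objectives; (ii) $2\sqrt3-3+O(1/n)$ for non-monotone objectives over down-closed sets; and (iii) $1/4+\Theta(1/n)$ for non-monotone objectives over convex sets containing the origin. The same limits hold for every algorithm whose output depends continuously on the objective. We then let the algorithm branch. In the monotone case, every fixed ratio strictly between $1-1/e$ and $1$ takes $\Theta(n)$ binary branchings, even with complete knowledge of the objective. In the down-closed case, three branches already break the barrier on a class of cut functions containing our hard instances.

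## 1 Introduction

After tuning the coefficients of a Lyapunov function, one is left wondering whether a cleverer function would have given a better ratio. This work determines how much can be gained in continuous submodular maximization.

Du (2022) designs algorithms for $\max_{x\in C}F(x)$ in two phases. The first phase finds a dynamical system along which $a_tF(x(t))-b_tF(x^*)$ does not decrease, and this settles the ratio. The second phase discretizes the system, and this settles the time complexity. He closes by asking whether the form of the Lyapunov function could also be left open until the end. We ask for the outcome of that optimization: *what is the best ratio over all Lyapunov functions?*

Hardness of approximation does not answer this question, because the first phase puts no price on time. The Lyapunov function may use auxiliary variables, derivatives of any order, and even the optimal value. The vector field may be discontinuous and may know all of $F$. One might therefore expect the answer to be $1$.

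The true answer is smaller, for the following reason. The velocities along which a smooth function does not decrease form a convex set. Hence the vector field can be replaced by a continuous one, and the output becomes a continuous function of $F$. An adversary, in turn, can choose $F$ as a continuous function of the output. By Brouwer's theorem the two choices agree somewhere, so the adversary in effect moves last. The resulting bounds are tight:

| Problem | Du (2022) | Best over all Lyapunov functions |
|---|---|---|
| 1. Monotone, $0\in C$ | $1-1/e$ | $1-(1-1/n)^n$ |
| 2. Non-monotone, $C$ down-closed | $1/e$ | $2\sqrt3-3+O(1/n)$ |
| 3. Non-monotone, $0\in C$ | $1/4$ | $1/4+\Theta(1/n)$ |

Thus Du's parametric form is optimal up to $\Theta(1/n)$ for Problems 1 and 3. For Problem 2, the approach ends exactly at the ratio $2\sqrt3-3\approx0.4641$ recently obtained by Aggarwal and Du (2026). This is below the query hardness bound of about $0.4704$ (Aggarwal and Lu, 2026). Moreover, our instances are cubic polynomials, for which Aggarwal and Lu reach $8/17\approx0.4706$ by randomizing between two outputs. So the topological barrier differs from the computational one.

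To pass the barrier, a deterministic proof can split into cases, for example by returning the better of two solutions. The second half of the paper counts the cases. For Problem 1, exponentially many are needed to gain any constant over $1-1/e$. The proof constructs a monotone DR-submodular function with exponentially many peaks that can be switched on and off independently.

Our positive results concern the existence of Lyapunov functions, and we make no claim about their running time. The only recent result used without proof is an inequality of Aggarwal and Du (2026), which enters the attainability half of the second row.

## 2 Relevant literature

In control theory, a smooth control Lyapunov function yields a continuous feedback (Artstein, 1983), and continuous feedback faces topological obstructions (Brockett, 1983). Our Lemma 1 adapts Artstein's partition-of-unity argument, with the objective as a parameter. Counting the branchings forced by topology goes back to Smale (1987). Quantitative stability of approximation algorithms has been studied through sensitivity (McMeel and Yoshida, 2020) and the overlap gap property (Gamarnik, 2021). We assume no modulus of continuity, and we know of no earlier bounds for submodular maximization that rest on continuity alone.

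With polynomially many queries, the ratio $1-1/e$ is optimal for Problem 1 (Nemhauser and Wolsey, 1978; Calinescu et al., 2011), and $1/4$ is optimal for Problem 3 (Du, 2022; Mualem and Feldman, 2023). Our instances in Sections 3.3 and 3.5 are weighted versions of the symmetric instances of Vondrák (2013) and Mualem and Feldman (2023).

For Problem 2, Chen et al. (2023) obtained $0.385$ within Du's framework. Later ratios are $0.401$ (Buchbinder and Feldman, 2024), $4/9$ (Aggarwal and Lu, 2026) and $2\sqrt3-3$ (Aggarwal and Du, 2026). Chen et al. (2026) characterize the query threshold as a constant $\chi$ between $2\sqrt3-3$ and $0.4705$.

The closest work to our second row is Theorem 3.4 of Aggarwal and Du (2026). It shows that $2\sqrt3-3$ is optimal for affine comparison inequalities whose output map lowers every coordinate and does not depend on the objective. We borrow their four test functions and their scalar inequality, and arrange the functions much as Feldman and Kuhnle (2026) do. Our bound allows any continuous dependence on the objective and any form of Lyapunov function.

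Submodular functions with exponentially many peaks were introduced by Dobzinski and Vondrák (2013), who proved a communication bound at ratio $1-1/(2e)$. Their peaks occupy disjoint regions. Ours overlap, and a correction term restores submodularity on the overlaps. The exponential form of our function resembles that of Li et al. (2020).

Section 3 treats a single Lyapunov function, Section 4 treats branching, and Section 5 discusses scope and open questions.

## 3 Best ratio via Lyapunov function: no branching

Section 3.1 defines Lyapunov functions of free form. Section 3.2 gives a four-step procedure for finding the best ratio, and Sections 3.3–3.5 apply it to the three problems.

We write $u^+=\max\{u,0\}$, $e_i$ for the unit vectors, and $\vee,\wedge$ for the coordinatewise maximum and minimum. Scalar maps act on vectors coordinatewise. Let $\mathrm{OPT}(F)=\max_CF$, and let $X^*(F)$ be the set of optimal solutions.

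### 3.1 Lyapunov function

**Assumption 1.** The set $C\subseteq[0,1]^n$ is compact and convex and contains $0$. The objective belongs to a class $\mathcal F$ of nonnegative $C^\infty$ functions on $[0,1]^n$ with $\mathrm{OPT}(F)>0$. Each is DR-submodular, that is, all its second partial derivatives are nonpositive. Convergence in $\mathcal F$ means uniform convergence of the function and of each derivative.

In Problem 1, $\mathcal F$ consists of all monotone such functions. In Problems 2 and 3 it consists of all such functions, and in Problem 2 the set $C$ is down-closed. Taking smooth objectives and this fine topology only strengthens the upper bounds. We often use that a DR-submodular function is concave along nonnegative and nonpositive directions.

**Definition 1** (Lyapunov function). Let $T>0$, and let $\Omega\subseteq[0,T]\times\mathbb R^{n'}$ be a compact convex set of states $\omega=(t,x)$, with $n'$ arbitrary. Suppose its terminal face $\Omega_T=\Omega\cap\{t=T\}$ is nonempty. A real function $E(\omega;F,y)$ on $\Omega\times\mathcal F\times C$ is a *Lyapunov function* if:

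1. $E$ is differentiable in $\omega$, and both $E$ and its gradient $\nabla E$ in $\omega$ are jointly continuous.
2. For every $F$ and every $\omega\in\Omega$ with $t<T$, there is a velocity $\varphi(\omega,F)$ such that $(1,\varphi)$ is tangent to $\Omega$ at $\omega$ and
$$\langle\nabla E(\omega;F,x^*),(1,\varphi)\rangle\ge0\qquad\forall x^*\in X^*(F).$$

Tangent means lying in the closure of the cone generated by $\Omega-\omega$. No regularity is asked of the algorithm $\dot x=\varphi$.

**Definition 2** (Certified ratio). $E$ *certifies* the ratio $\alpha$ if there are a continuous initial map $\iota:\mathcal F\to\Omega$ and a continuous output map $\xi:\Omega_T\times\mathcal F\to C$ such that, for all $F$, $x^*\in X^*(F)$ and $\omega\in\Omega_T$,
$$E(\omega;F,x^*)\ge E(\iota(F);F,x^*)\quad\Longrightarrow\quad F(\xi(\omega,F))\ge\alpha F(x^*).\tag{1}$$

The three analyses of Du (2022) fit these definitions, with $T=1$, $\iota=(0,0)$ and $\xi=x$:

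| Problem | $\Omega$ | $E$ |
|---|---|---|
| 1 | $x\in tC$ | $e^tF(x)-e^tF(y)$ |
| 2 | $x\in tC,\ x\le(1-e^{-t})\mathbf 1$ | $e^tF(x)-tF(y)$ |
| 3 | $x\in\frac t{1+t}C$ | $(1+t)^2F(x)-tF(y)$ |

For each $C$, take the supremum of all certified ratios. Let $\rho_j(n)$ be the infimum of this quantity over the sets $C\subseteq[0,1]^n$ allowed in Problem $j$. Put $\alpha_0=2\sqrt3-3$.

**Theorem 1.**

1. $\rho_1(n)=1-(1-1/n)^n$ for all $n\ge1$.
2. $\alpha_0\le\rho_2(n)\le\alpha_0\left(1+\frac1{\lfloor n/2\rfloor-2}\right)$ for all $n\ge6$.
3. $\frac14\left(1+\frac1{n-1}\right)\le\rho_3(n)\le\frac14\left(1+\frac1{\lfloor n/2\rfloor-1}\right)$ for all $n\ge4$.

The same statements hold for the best ratio of a continuous solution map $A:\mathcal F\to C$.

### 3.2 Finding the best ratio: first phase

We first connect Lyapunov functions with continuous maps.

**Lemma 1.** Let $E$ be a Lyapunov function, $\mathcal K\subseteq\mathcal F$ compact, and $\eta>0$. There is a continuous $\Psi:\Omega\times\mathcal K\to\Omega_T$ such that
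$$E(\Psi(\omega,F);F,x^*)\ge E(\omega;F,x^*)-\eta\qquad\forall\,\omega\in\Omega,\ F\in\mathcal K,\ x^*\in X^*(F).$$

*Proof.* The set $\Gamma=\{(F,x^*):F\in\mathcal K,\ x^*\in X^*(F)\}$ is compact. Let $\Pi$ be the nearest-point projection onto $\Omega_T$. The points of $\Omega\times\Gamma$ at which $\Pi$ lowers $E$ by at least $\eta/2$ form a compact set that avoids $t=T$. So there is $\tau<T$ such that $\Pi$ loses less than $\eta/2$ whenever $t\ge\tau$.

Fix $\tau'\in(\tau,T)$ and put $\gamma=\eta/(4T)$. Let $Z=\{(\omega,F)\in\Omega\times\mathcal K:t\le\tau'\}$. If $Z$ is empty, take $\Psi=\Pi$. Otherwise consider the following condition on a target $\hat\omega=(\hat t,\hat x)\in\Omega$:
$$\hat t>t,\qquad\langle\nabla E(\omega;F,x^*),\hat\omega-\omega\rangle>-\gamma(\hat t-t)\quad\forall x^*\in X^*(F).\tag{2}$$
It has three properties.

- Every $(\omega,F)\in Z$ has a target. Indeed, by tangency, $(\hat\omega-\omega)/(\hat t-t)$ can be taken arbitrarily close to $(1,\varphi)$, and $\nabla E$ is bounded.
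- For a fixed target, (2) holds on an open set of pairs $(\omega,F)$, because the complement is the projection of a compact subset of $\Omega\times\Gamma$.
- For fixed $(\omega,F)$, the targets form a convex set.

A finite cover of $Z$ and a partition of unity therefore give a continuous $W:Z\to\Omega$ such that $\hat\omega=W(\omega,F)$ satisfies (2). By compactness, $\hat t-t\ge c$ on $Z$ for some $c>0$.

For $0<h\le1/T$, consider the Euler step
$$\omega\mapsto\omega+\sigma\,(W(\omega,F)-\omega),\qquad\sigma=h(\tau'-t)^+,$$
read as the identity outside $Z$. It is continuous in $(\omega,F)$ and stays in $\Omega$. By uniform continuity, we can take $h$ so small that the variation of $\nabla E$ along any step, multiplied by the diameter of $\Omega$, is at most $\gamma c$. Then a step changes $E$ by at least
$$\sigma\left(-\gamma(\hat t-t)-\gamma c\right)\ge-2\gamma\,\Delta t,$$
where $\Delta t=\sigma(\hat t-t)\ge0$ is its advance in time.

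While $t\le\tau$ we have $\Delta t\ge h(\tau'-\tau)c$. Hence a fixed number of steps brings every state to $t\ge\tau$, with total loss at most $2\gamma T=\eta/2$. Let $\Psi$ consist of these steps followed by $\Pi$. ∎

**Lemma 2.** (a) Suppose $\alpha$ is certified, $\mathcal K\subseteq\mathcal F$ is compact, and $\varepsilon>0$. Then some continuous $A:\mathcal K\to C$ satisfies $F(A(F))>(\alpha-\varepsilon)\mathrm{OPT}(F)$ on $\mathcal K$.

(b) If a continuous $A:\mathcal F\to C$ has ratio $\alpha$, then $\alpha$ is certified.

*Proof.* (a) The points of $\Omega_T\times\Gamma$ with $F(\xi(\omega,F))\le(\alpha-\varepsilon)F(x^*)$ form a compact set. By (1), the difference $E(\omega;F,x^*)-E(\iota(F);F,x^*)$ is negative on this set. Hence it is less than $-\eta$ there, for some $\eta>0$. Apply Lemma 1 with this $\eta$ and put $A(F)=\xi(\Psi(\iota(F),F),F)$.

(b) Take $\Omega=\{(t,x):0\le t\le1,\ x\in tC\}$, $\iota=(0,0)$, $\xi=x$, $\varphi=A(F)$, and
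$$E=F\big(x+(1-t)A(F)\big).$$
The derivative of $E$ along $(1,\varphi)$ is zero. The premise of (1) reads $F(x)\ge F(A(F))$, which implies its conclusion. ∎

The procedure is as follows. Steps 1 and 2 give the upper bound, and Steps 3 and 4 give the lower bound.

**Step 1. (Specify a parametric family of objectives)** We choose objectives with several peaks, each carrying a weight. Weights are set by the rule
$$w(c,u)=\frac{c}{\max\{c,u\}},\qquad c>0,\ u\ge0.$$
This rule is continuous and takes values in $(0,1]$. It satisfies $w(c,u)\,u\le c$, and it equals $1$ when $u\le c$.

**Step 2. (Bound the ratio by a fixed point)** We construct a *$\beta$-response*: a continuous map $R:C\to\mathcal F$ such that $F=R(x)$ satisfies $F(x)\le\beta\,\mathrm{OPT}(F)$ for every $x\in C$.

Then every certified ratio $\alpha$ is at most $\beta$. To see this, apply Lemma 2(a) to $\mathcal K=R(C)$. By Brouwer's theorem, $A\circ R:C\to C$ has a fixed point $x$. For $F=R(x)$,
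$$(\alpha-\varepsilon)\mathrm{OPT}(F)<F(A(F))=F(x)\le\beta\,\mathrm{OPT}(F),$$
and $\varepsilon$ is arbitrary. By Lemma 2(b), the bound also covers continuous solution maps.

**Step 3. (Produce a continuous solution map)** Fix $\varepsilon\in(0,1)$ and a probability measure $\nu$ with support $C$. Put $V=(1-\varepsilon)\mathrm{OPT}(F)$. Let $Y$ be a random point whose density with respect to $\nu$ is proportional to $(F(y)-V)^+$, and let
$$m(F)=\mathbb E\,Y\in C.$$
The normalizing constant is positive, so $m$ is continuous in $F$. All our solution maps in this section are built from $m$.

We record one property. There are $\tau\in[0,1]$ and $y_1,\dots,y_n\in C$ with
$$\tau\,m(F)=\sum_{j=1}^n\theta_jy_j,\qquad F(y_j)\ge V,\quad\theta_j\ge0,\quad\sum_j\theta_j=1.\tag{3}$$
Indeed, $m(F)$ lies in the compact set $D=\operatorname{conv}\{y\in C:F(y)\ge V\}$. Take the least $\tau\ge0$ with $\tau m(F)\in D$. This point is on the boundary of $D$ in $\mathbb R^n$: by minimality if $\tau>0$, and because $D\subseteq\mathbb R^n_+$ if $\tau=0$. Carathéodory's theorem in a supporting hyperplane gives (3).

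**Step 4. (Analyze its ratio)** We bound the ratio of the solution map, apply Lemma 2(b), and let $\varepsilon\to0$.

### 3.3 Example 1: Monotone objective and convex set

**Step 1.** Let $C=\{z\ge0:\sum_iz_i\le1\}$ and
$$F_\lambda(z)=1-\prod_{i=1}^n(1-\lambda_iz_i),\qquad\lambda\in(0,1]^n.$$
These functions are nonnegative, monotone and DR-submodular.

**Step 2.** Respond to $x$ with $\lambda_i=w(1/n,x_i)$. Then $\lambda_ix_i\le1/n$, so $F_\lambda(x)\le1-(1-1/n)^n$. Some $i$ has $x_i\le1/n$, and for it $F_\lambda(e_i)=1$. Hence $\rho_1(n)\le1-(1-1/n)^n$.

**Step 3.** For an arbitrary $C$, take $A(F)=m(F)$.

**Step 4.** We apply the classical greedy recursion to (3). Let $x_j=\sum_{i\le j}\theta_iy_i$, with $x_0=0$. Monotonicity and concavity along nonnegative directions give
$$F(x_j)\ge F\big(x_{j-1}+\theta_j(x_{j-1}\vee y_j-x_{j-1})\big)\ge(1-\theta_j)F(x_{j-1})+\theta_jV.$$
Since $F(0)\ge0$, the AM–GM inequality yields
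$$V-F(x_n)\le V\prod_j(1-\theta_j)\le(1-1/n)^nV.$$
Finally, $m(F)\ge x_n$, so $F(A(F))\ge\left(1-(1-1/n)^n\right)V$. This proves Theorem 1(1).

### 3.4 Example 2: Non-monotone objective and down-closed convex set

**Step 1.** Let $\ell=\lfloor n/2\rfloor-1$. Write points as $(p,q,r)\in[0,1]^\ell\times[0,1]^\ell\times[0,1]^2$, ignoring a spare coordinate if $n$ is odd. Let $C$ be the down-closed set defined by $\sum_ip_i\le1$, and let $\bar q=\frac1\ell\sum_iq_i$. Put
$$\begin{aligned}
G_1&=\textstyle\sum_i\lambda_i\,p_i(1-q_i),\\
G_2&=\mu_1\,r_1(1-r_2)+\mu_2\,r_2(1-r_1),\\
G_3&=\bar q\,(1-r_1r_2).
\end{aligned}$$
The objective is $F=\pi_1G_1+\pi_2G_2+\pi_3G_3$, where $\lambda_i,\mu_j\in(0,1]$ and $\pi$ is a probability vector. It is a nonnegative DR-submodular multilinear polynomial of degree at most three.

**Step 2.** Given $x=(p,q,r)\in C$, put $\gamma=\sqrt{r_1r_2}$ and
$$g_1=1-\bar q,\qquad g_2=2\gamma(1-\gamma),\qquad g_3=\bar q\,(1-\gamma^2).$$
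As in Aggarwal and Du (2026, Theorem 3.4), we have
$$\min\{g_1,g_2,g_3\}\le\alpha_0.\tag{4}$$
Indeed, $g_1>\alpha_0$ forces $\bar q<4-2\sqrt3$. Also, $g_2>\alpha_0$ forces $\gamma>(\sqrt3-1)/2$, that is, $1-\gamma^2<\sqrt3/2$. Together they give $g_3<\alpha_0$.

Bounding a minimum by a geometric mean, and then using AM–GM, we get
$$\min_ip_i(1-q_i)\le\frac{g_1}\ell,\qquad\min_jr_j(1-r_{3-j})\le\gamma\sqrt{(1-r_1)(1-r_2)}\le\frac{g_2}2.\tag{5}$$

Fix $\delta>0$, let $c_k=\max\{\alpha_0,g_k\}$, and respond with
$$\lambda_i=w\Big(\frac{c_1}\ell,\,p_i(1-q_i)\Big),\qquad\mu_j=w\Big(\frac{c_2}2,\,r_j(1-r_{3-j})\Big),\qquad\pi_k\propto(\alpha_0+\delta-g_k)^+.$$
By (4), $\pi$ is well defined, and all the weights are continuous in $x$. We have $G_k(x)\le c_k$ for each $k$, and $c_k\le\alpha_0+\delta$ whenever $\pi_k>0$. Hence $F(x)\le\alpha_0+\delta$.

By (5), there are $i$ and $j$ with $\lambda_i=\mu_j=1$. At the feasible point $(e_i,\mathbf 1-e_i,e_j)$ we have $G_1=G_2=1$ and $G_3=1-1/\ell$. So $\mathrm{OPT}(F)\ge1-1/\ell$. Letting $\delta\to0$ gives $\rho_2(n)\le\alpha_0\,\ell/(\ell-1)$.

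**Step 3.** Let $\kappa=\sqrt3/2$ and $u_0=1-\kappa$, and define
$$h(u)=\begin{cases}1-e^{-u},&0\le u\le u_0,\\ u/(\kappa+u),&u_0<u\le1.\end{cases}$$
We use the following result.

> **Aggarwal and Du (2026, Theorem 4.2).** For every nonnegative $C^1$ DR-submodular $F$ on $[0,1]^n$ and every $x\in[0,1]^n$, there is a vector $g$ such that $\alpha_0F(y)\le F(h(x))+\langle g,y-x\rangle$ for all $y\in[0,1]^n$.

Taking expectations, every random point $Y'$ of the cube satisfies
$$F(h(\mathbb EY'))\ge\alpha_0\,\mathbb EF(Y').\tag{6}$$

The map $h$ jumps at $u_0$, so it cannot be used directly. Let $h_\varepsilon$ interpolate $h$ linearly on $[u_0,(1+\varepsilon)u_0]$ and agree with $h$ elsewhere. Then $h_\varepsilon$ is continuous and $0\le h_\varepsilon(u)\le u$. Thus $A(F)=h_\varepsilon(m(F))$ is a continuous solution map for every down-closed $C$.

**Step 4.** Write $m=m(F)$ and $I=\{i:u_0<m_i<(1+\varepsilon)u_0\}$. Consider the points $x$ with $x_i\in\{u_0,(1+\varepsilon)u_0\}$ for $i\in I$ and $x_i=m_i$ otherwise. Their images $h(x)$ are the vertices of a box containing $A(F)$. Since $F$ is concave in each coordinate, $F(A(F))\ge F(h(x))$ for one such $x$.

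Put $z=m+(x-m)/\varepsilon$. For $i\in I$ we have $|z_i-m_i|\le u_0$, so $0\le z_i\le3u_0<1$. Hence $z$ lies in the cube. Let $Y'$ equal $z$ with probability $\varepsilon$ and be distributed as $Y$ otherwise. Its mean is $x$, so (6) and $F(z)\ge0$ give
$$F(A(F))\ge F(h(x))\ge\alpha_0(1-\varepsilon)V.$$
This proves Theorem 1(2).

### 3.5 Example 3: Non-monotone objective and convex set

**Step 1.** Let $\ell=\lfloor n/2\rfloor$, and write points as $(p,q)\in[0,1]^\ell\times[0,1]^\ell$, with any spare coordinate fixed at zero in $C$. Let $C$ be the convex hull of $0$ and the points $(e_i,\mathbf 1-e_i)$, and let
$$F_\lambda(p,q)=\sum_i\lambda_i\,p_i(1-q_i).$$
On $C$ we have $q_i=\sigma-p_i$, where $\sigma=\sum_ip_i\le1$.

**Step 2.** The index $i$ with the least $p_i$ satisfies
$$p_i(1-q_i)\le\frac\sigma\ell\Big(1-\sigma+\frac\sigma\ell\Big)\le c:=\frac1{4(\ell-1)}.$$
Respond to $x=(p,q)$ with $\lambda_i=w(c,p_i(1-q_i))$ for all $i$. Then $F_\lambda(x)\le\ell c$. Some $\lambda_i$ equals $1$, so $\mathrm{OPT}(F_\lambda)\ge1$. Hence $\rho_3(n)\le\ell/(4(\ell-1))$.

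**Step 3.** For an arbitrary $C$, let $U$ be the maximum of the concave function $u\mapsto F(u\,m(F))$ on $[0,1]$. Step 4 shows that $U>0$. Let $\bar u$ be the mean of the density on $[0,1]$ proportional to $\big(F(u\,m(F))-(1-\varepsilon)U\big)^+$. Then $A(F)=\bar u\,m(F)$ is continuous and feasible. By concavity, $F(A(F))\ge(1-\varepsilon)U$.

**Step 4.** We use two standard inequalities (cf. Feige et al., 2011; Feldman et al., 2011). For $x,y$ in the cube and $\gamma\in[0,1]$,
$$F((1-\gamma)x+\gamma y)\ge(1-\gamma)^2F(x)+\gamma(1-\gamma)F(x\vee y)+\gamma^2F(y),\tag{7}$$
$$F(x\vee y)\ge(1-\|x\|_\infty)F(y).\tag{8}$$
For (7), apply concavity along $x\vee y-x$ and along $x\wedge y-x$, and drop the nonnegative term in $F(x\wedge y)$. For (8) with $x\ne0$, apply concavity on the segment from $y$ to $y+(x\vee y-y)/\|x\|_\infty$, which lies in the cube.

Take (3), fix $\sigma\in(0,1)$, and put
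$$S_j=1-\sigma+\sigma\sum_{i\le j}\theta_i,\qquad x_j=\frac\sigma{S_j}\sum_{i\le j}\theta_iy_i,\qquad j=0,\dots,n.$$
Then $1-\|x_j\|_\infty\ge(1-\sigma)/S_j$. Applying (7) and (8) to $x_{j-1}$ and $y_j$ with $\gamma=\sigma\theta_j/S_j$ gives
$$S_j^2F(x_j)\ge S_{j-1}^2F(x_{j-1})+\big(\sigma(1-\sigma)\theta_j+\sigma^2\theta_j^2\big)V.$$
Sum over $j$, and use $S_n=1$, $x_n=\sigma\tau m(F)$ and $\sum_j\theta_j^2\ge1/n$. We obtain
$$U\ge F(x_n)\ge\Big(\sigma(1-\sigma)+\frac{\sigma^2}n\Big)V.$$
The choice $\sigma=n/(2(n-1))$ gives $U\ge nV/(4(n-1))$. This proves Theorem 1(3).

## 4 Branching of the continuous-time algorithm

Section 4.1 defines proofs that split into cases. Section 4.2 extends the procedure to them, and Sections 4.3–4.5 return to the three examples.

### 4.1 Lyapunov tree

**Definition 3** (Lyapunov tree). A *Lyapunov tree* is a finite rooted tree with a Lyapunov function $E_v$ on a state space $\Omega^v$ at each node $v$. It *certifies* $\alpha$ if the following hold.

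1. The root has a continuous initial map $\iota$. Each child $v'$ of a node $v$ has a continuous restart map $\iota_{v'}:\Omega^v_T\times\mathcal F\to\Omega^{v'}$.
2. For every inner node $v$, every $F$ and every $\omega\in\Omega_T^v$, some child $v'$ satisfies $E_{v'}(\iota_{v'}(\omega,F);F,x^*)\ge E_v(\omega;F,x^*)$ for all $x^*\in X^*(F)$.
3. Every leaf $v$ has a continuous output map satisfying (1), with $E_v$ on the left of the premise and $E_{\rm root}$ on the right.

The rule that selects the child is arbitrary.

Let $\mathcal H$ be the class of nonnegative combinations of the functions $z_i(1-z_j)$ and $z_i(1-z_jz_k)$, with distinct indices and $\mathrm{OPT}>0$. These are the multilinear cut functions of directed hypergraphs whose edges have one tail and at most two heads. The class contains the objectives of Section 3.4, so the upper bound $\alpha_0+O(1/n)$ holds for it.

**Theorem 2.**

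1. Consider Problem 1 and fix $\varepsilon\in(0,1/e)$. There is $c>0$ such that, for all large $n$, certifying $1-1/e+\varepsilon$ on some cardinality polytope requires at least $e^{cn}$ leaves. For every $C$, the ratio $1-\varepsilon$ is certified with at most $(e+e/\varepsilon)^n$ leaves.
2. There is an absolute constant $\delta>0$ such that, on $\mathcal H$, three leaves certify $\alpha_0+\delta$ for every $n$ and every down-closed $C$.
3. In Problem 3 with $n\ge4$, there is a set $C$ on which $K$ leaves certify at most $\frac14+K/\lfloor n/2\rfloor$.

The trees in the positive statements can be taken binary and balanced. So in Problem 1, the worst-case depth of a binary tree needed for a fixed ratio $\alpha$ is $0$ for $\alpha\le1-1/e$ and $\Theta(n)$ for $1-1/e<\alpha<1$.

### 4.2 Finding the best ratio: second phase

**Step 5. (Respond to $K$ outputs at once)** We construct a continuous $R:C^K\to\mathcal F$ such that $F=R(x^1,\dots,x^K)$ satisfies $F(x^k)\le\beta\,\mathrm{OPT}(F)$ for all $k$. We claim that a tree with $K$ leaves then certifies at most $\beta$.

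*Proof.* Let the tree certify $\alpha$. Put $\mathcal K=R(C^K)$ and fix $\varepsilon>0$. As in Lemma 2(a), there is $\eta>0$ with the following property on $\mathcal K$: at every leaf, if the premise of (1) fails by at most $\eta$, the output has ratio above $\alpha-\varepsilon$.

Apply Lemma 1 at each node, with error $\eta$ divided by the number of nodes. Composing the maps along the path to the $k$th leaf gives a continuous $A_k:\mathcal K\to C$. For each $F$, the children supplied by Definition 3(2) lead to a leaf with total loss at most $\eta$. Hence $\max_kF(A_k(F))>(\alpha-\varepsilon)\mathrm{OPT}(F)$.

The map $(A_1\circ R,\dots,A_K\circ R)$ has a fixed point in $C^K$. There we get $\alpha-\varepsilon<\beta$. ∎

**Step 6. (Produce $K$ continuous solution maps)** We construct continuous $A_1,\dots,A_K:\mathcal F\to C$ with $\max_kF(A_k(F))\ge\alpha\,\mathrm{OPT}(F)$. Then any tree with $K$ leaves can be made to certify $\alpha$. Let leaf $k$ output $A_k(F)$, take $\Omega^v=[0,1]$, and let $E_v$ be the maximum of $F(A_k(F))$ over the leaves in the subtree of $v$. This function is constant in $\omega$ and continuous in $F$, and the conditions of Definition 3 are immediate.

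### 4.3 Example 1: Monotone objective and convex set

**Step 5.** Fix $\eta\in(0,1/10)$ so small that $(1-1/e)/(1-5\eta)<1-1/e+\varepsilon$. Put $b=1-\eta$ and $S=1+\ln\frac1{5\eta}$. We choose three $C^\infty$ scalar functions, depending only on $\eta$.

*The peak profile $\psi$.* Let $J$ be smooth on $[0,1]$, with $J=0$ on $[0,2\eta]$, $0\le J'\le1$, and $J'=1$ on $[3\eta,1]$. Then $u-3\eta\le J(u)\le1-2\eta$. Define
$$\psi(u)=\int_0^u\Big(\frac1{1/b-J(v)}-b\Big)dv.$$
This function is nondecreasing and vanishes on $[0,2\eta]$. Since $\psi''=J'\,(b+\psi')^2$ and $1/b\le1+2\eta$,
$$0\le\psi''\le(b+\psi')^2\le\eta^{-2},\qquad1+\psi(1)\ge\int_0^1\frac{dv}{1+5\eta-v}\ge S-1.\tag{9}$$

*The switch $\zeta$.* Let $\zeta$ be convex and nondecreasing on $[0,1]$, with $\zeta=0$ on $[0,\eta]$ and $\zeta(2\eta)=1$.

*The outer function $g$.* Let $g(0)=0$ and $g'(u)=e^{-u}\vartheta(u)$, where $\vartheta$ is smooth and nonincreasing, equal to $1$ for $u\le S-1$ and to $0$ for $u\ge S$. Then $g$ is constant on $[S,\infty)$, and
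$$g'\ge0,\qquad g''\le-g',\qquad g(1)\le1-1/e,\qquad g(S-1)=1-5\eta.\tag{10}$$

Now set
$$L=\Big\lceil\frac{S+3}\eta\Big\rceil,\qquad M=\max\{\zeta(1),\zeta'(1)\},\qquad\theta=\frac{\eta^3}{4L^2M^2},\qquad q=\lceil4^{1/\theta}\rceil.$$
For $n\ge q$, let $d=\lfloor n/q\rfloor$ and $C=\{z\in[0,1]^n:\sum_iz_i\le d\}$.

*The peaks.* There is a family $\mathcal A$ of at least $2^d$ sets of size $d$ in $[n]=\{1,\dots,n\}$ with pairwise intersections of size at most $\theta d$. To see this, take $d$ disjoint blocks of size $q$, and consider the sets with one element in each block. The fraction of them that meet a given one in more than $\theta d$ elements is at most $2^dq^{-\theta d}\le2^{-d}$. A greedy choice therefore gives $\mathcal A$.

For $A\subseteq[n]$, write $u_A(z)=\frac1d\sum_{i\in A}z_i$. Put $s=u_{[n]}$ and $D_i=d\,\partial/\partial z_i$. Then
$$s(z)\le S+2\quad\Longrightarrow\quad\text{fewer than $L$ sets $A\in\mathcal A$ have }u_A(z)\ge\eta.\tag{11}$$
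Indeed, $L$ such sets would give $s\ge L\eta-\binom L2\theta>S+2$ by inclusion–exclusion.

*The objective.* For $\lambda\in[0,1]^{\mathcal A}$, define
$$P=\eta^{-2}\sum_{\{A,B\}}\zeta(u_A)\,\zeta(u_B)\,u_{A\cap B}^2,\qquad H=s+\sum_{A\in\mathcal A}\psi(\lambda_Au_A)-P,$$
where the first sum runs over unordered pairs of distinct sets in $\mathcal A$. The term $P$ is the overlap correction. Its value and gradient are small, but its second derivatives are large on pairs of coordinates shared by two active peaks.

By (11), where $s\le S+2$, at most $L^2$ terms contribute to $P$ or its derivatives. Since $u_{A\cap B}\le\theta$, in that region
$$0\le P\le\eta^{-2}L^2M^2\theta^2\le1,\qquad0\le D_iP\le\eta^{-2}L^2M^2(2\theta^2+2\theta)\le\eta.\tag{12}$$
Let
$$F_\lambda=\begin{cases}g(H),&s\le S+2,\\ g(S),&s\ge S+1.\end{cases}$$
Where both cases apply, $H\ge s-1\ge S$, so they agree. Hence $F_\lambda(z)$ is jointly $C^\infty$ in $(\lambda,z)$.

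We now show that $F_\lambda$ is nonnegative, monotone and DR-submodular.

*Proof.* It suffices to check the derivatives where $s\le S+2$. By (12),
$$D_iH\ge b+\sum_{A\ni i}\lambda_A\psi'(\lambda_Au_A)>0.\tag{13}$$
So $F_\lambda$ is monotone, and it is nonnegative because $F_\lambda(0)=0$.

Fix $i$ and $j$, possibly equal. Let $N$ be the number of sets $A\in\mathcal A$ that contain both and have $u_A>2\eta$. Only these sets contribute to $D_iD_j\sum_A\psi(\lambda_Au_A)$.

Each term of $P$ is a product of three factors whose values and first and second partial derivatives are nonnegative. Keeping only the second derivative of $u_{A\cap B}^2$ in the product rule, we get
$$D_iD_jP\ge2\eta^{-2}\binom N2.$$
If $N\ne1$, then (9) gives $D_iD_jH\le\eta^{-2}N(2-N)\le0$. If $N=1$, let $A$ be the set in question, and evaluate $\psi'$ at $\lambda_Au_A$. Then (9) and (13) give
$$D_iD_jH\le\lambda_A^2(b+\psi')^2\le(b+\lambda_A\psi')^2\le D_iH\,D_jH.$$
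In both cases $D_iD_jH\le D_iH\,D_jH$. By (10),
$$D_iD_jF_\lambda=g''(H)\,D_iH\,D_jH+g'(H)\,D_iD_jH\le0.\qquad∎$$

*The response.* Suppose $K\le2^d/L$. Respond to $x^1,\dots,x^K\in C$ with
$$\lambda_A=w\Big(2\eta,\ \max_ku_A(x^k)\Big).$$
At each $x^k$, every term $\psi(\lambda_Au_A)$ vanishes. So $H\le1$ there, and $F_\lambda(x^k)\le1-1/e$.

By (11), fewer than $KL\le|\mathcal A|$ sets have $\lambda_A<1$. Choose $A$ with $\lambda_A=1$. At its indicator vector $\mathbf 1_A\in C$, every other $B\in\mathcal A$ has $u_B\le\theta<\eta$. Hence $P=0$ and $H=1+\psi(1)$ there. By (9) and (10), $F_\lambda(\mathbf 1_A)\ge1-5\eta$.

Thus $K$ leaves certify at most $(1-1/e)/(1-5\eta)<1-1/e+\varepsilon$. More than $2^{\lfloor n/q\rfloor}/L$ leaves are needed, and $q$ and $L$ depend only on $\varepsilon$.

**Step 6.** For an arbitrary $C$, constant maps suffice. Discard the coordinates that vanish on all of $C$. Let $v\in C$ maximize $\sum_i\ln v_i$. First-order optimality gives $\sum_iy_i/v_i\le n$ for all $y\in C$.

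Classify the points $y\in C$ by the integer vector $(\lfloor y_i/(\varepsilon v_i)\rfloor)_i$. Its entries sum to at most $n/\varepsilon$, so the number of classes is at most
$$\binom{n+\lfloor n/\varepsilon\rfloor}n\le(e+e/\varepsilon)^n.$$
Pick $y'$ from each class, and list the feasible point $z=(y'+\varepsilon v)/(1+\varepsilon)$. For the class of $x^*$ we have $z\ge x^*/(1+\varepsilon)$. Monotonicity and concavity along the ray give $F(z)\ge(1-\varepsilon)F(x^*)$. This proves Theorem 2(1).

### 4.4 Example 2: Non-monotone objective and down-closed convex set

**Step 6.** Recall that $\kappa=\sqrt3/2$, so $\alpha_0=\kappa/(1+\kappa)=\kappa/(\kappa+\frac12)^2$. We use the three outputs $h_a(m(F))$, $a=0,1,2$, where
$$h_0(u)=\min\Big\{u,\frac u{\kappa+u}\Big\},\quad h_1(u)=\min\{u,1-u\},\quad h_2(u)=\max\{\min\{u,\tfrac13\},\,2u-1\}.$$
These maps are continuous and satisfy $0\le h_a(u)\le u$. The values of $h_1$ and $h_2$ at $\frac12$ and $1$ come from the two symmetric optima in Feldman and Kuhnle (2026). The idea of mixing maps is due to Aggarwal and Lu (2026). We give a direct argument for these continuous maps.

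Write $m=m(F)=\mathbb EY$, and consider one term $f$ of $F\in\mathcal H$. We have $\mathbb Ef(Y)\le t$, where
$$t=\min\{m_i,1-m_j\}\ \text{ for }f=z_i(1-z_j),\qquad t=\min\{m_i,2-m_j-m_k\}\ \text{ for }f=z_i(1-z_jz_k).$$
For $t>0$, put $Q_a=f(h_a(m))/t$ and $Q'=(8Q_1+9Q_2)/17$. These are functions of two or three coordinates of $m$.

Since $h_0$ is strictly increasing and concave, $Q_0$ is bounded below, for the two types of term, by
$$\phi_1(t)=\frac{h_0(t)}t\big(1-h_0(1-t)\big)\qquad\text{and}\qquad\phi_2(t)=\frac{h_0(t)}t\big(1-h_0(1-t/2)^2\big).$$
The second bound uses $h_0(m_j)h_0(m_k)\le h_0((m_j+m_k)/2)^2$. Both functions extend continuously to $t=0$.

On $[0,1-\kappa]$, $[1-\kappa,\kappa]$ and $[\kappa,1]$, the function $\phi_1$ equals, respectively,
$$\frac\kappa{\kappa+1-t},\qquad\frac\kappa{(\kappa+t)(\kappa+1-t)},\qquad\frac t{\kappa+t}.$$
So $\phi_1\ge\alpha_0$, with equality only at $t=0$ and $t=\frac12$.

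For $t\le1-\kappa$ we have $\phi_2(t)\ge1-h_0(1)^2>\frac12$. For $t\ge1-\kappa$,
$$\phi_2(t)=\frac{\kappa(\kappa+2-t)}{(\kappa+t)(\kappa+1-t/2)^2},\qquad(\ln\phi_2)'\le-\frac2{\kappa+1}+\frac1{\kappa+1/2}<0.$$
So $\phi_2\ge\alpha_0$, with equality only at $t=1$.

We now show that $\liminf Q'\ge8/17$ along every sequence with $Q_0\to\alpha_0$.

*Proof.* We may assume that the terms have one type and that their arguments converge. There are three cases.

- First type, $t\to0$. Boundedness of $Q_0$ forces $m_i\to0$. Then eventually $Q_0\ge1-h_0(m_j)$, which forces $m_j\to1$. Hence $Q_1\ge1-h_1(m_j)\to1$.
- First type, $t\to\frac12$. Strict monotonicity of $h_0$ forces $(m_i,m_j)\to(\frac12,\frac12)$. Hence $Q_1\to\frac12$ and $Q_2\to\frac49$.
- Second type, $t\to1$. Strict monotonicity and the equality case of AM–GM force $(m_i,m_j,m_k)\to(1,\frac12,\frac12)$. Hence $Q_2\to\frac89$.

Since $Q_1,Q_2\ge0$, each case gives the claim. ∎

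Consequently there is an absolute constant $\delta_1\in(0,\frac14]$ such that $Q_0\le\alpha_0+\delta_1$ implies $Q'\ge0.47$. Treating the cases $Q_0\le\alpha_0+\delta_1$ and $Q_0>\alpha_0+\delta_1$ separately, we obtain
$$(1-\delta_1)Q_0+\delta_1Q'\ge\alpha_0+\delta_1/200.$$
Terms with $t=0$ have $\mathbb Ef(Y)=0$. Summing over the terms of $F$ therefore gives
$$\max_aF(h_a(m))\ge(\alpha_0+\delta_1/200)\,\mathbb EF(Y)\ge(\alpha_0+\delta_1/200)(1-\varepsilon)\mathrm{OPT}(F).$$
A small $\varepsilon$ proves Theorem 2(2).

### 4.5 Example 3: Non-monotone objective and convex set

**Step 5.** Use the family of Section 3.5. Respond to the points $(p^k,q^k)$, $k=1,\dots,K$, with $\lambda_i=w(K/\ell,\max_kp_i^k)$. Since $\sum_i\max_kp_i^k\le K$, some $\lambda_i$ equals $1$, and $\mathrm{OPT}(F_\lambda)\ge1$. At each of the $K$ points,
$$F_\lambda=\sum_i\lambda_ip_i(1-\sigma+p_i)\le\sigma(1-\sigma)+\frac K\ell\,\sigma\le\frac14+\frac K\ell.$$
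This proves Theorem 2(3).

## 5 Discussions

Separating the approximation ratio from the time complexity leaves the ratio subject to a barrier of its own. For Problems 1 and 3, this barrier tends to the query threshold as $n$ grows. It is also present in fixed dimension, where exhaustive search is affordable. For Problem 1 in the plane it is exactly $3/4$.

The barrier rests on three features of Definitions 1 and 2. The state space is convex, the Lyapunov function and the maps around it vary continuously with the objective, and one velocity serves all optimal solutions. All three hold in Du's examples. The barrier does not apply to the expected value of a random output. For instance, the law of the point $Y$ in Step 3 is continuous in $F$, yet $Y$ is nearly optimal.

For algorithm design, the most concrete consequence concerns Problem 2. No refinement of a single smooth Lyapunov function can improve $2\sqrt3-3$ by a constant. A better ratio needs an ingredient outside Definitions 1 and 2, such as the choice among several candidates made by Chen et al. (2026).

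We leave three questions open. First, does a bounded number of leaves beat $2\sqrt3-3$ on all DR-submodular objectives, and if so, how many are needed? Second, do polynomially many leaves beat $1/4$ by a constant in Problem 3? Theorem 2(3) excludes only $o(n)$ leaves. Third, what is the correct dependence on $\varepsilon$ of the exponent in Theorem 2(1)?
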